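# Finding Local Minima with Small Batches: Nearly Tight Round Bounds on Transitive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds a network needs to find an $(\epsilon,\sqrt\epsilon)$-second-order stationary point when each of its $n$ nodes evaluates $b$ stochastic gradients per round. As in the analysis of PEDESTAL, the variance is bounded and every sample loss has Lipschitz gradient and Hessian. We prove a lower bound for all randomized algorithms on every connected undirected network, with a number of variables polynomial in $nb/\epsilon$. It holds even if all nodes sample from one distribution and may reuse their samples. In that setting we match it, up to logarithmic factors, on every vertex-transitive network. For $b=1$ the optimal number of rounds is $\epsilon^{-3}/n$ plus $\epsilon^{-2}$ on a ring, $\epsilon^{-11/6}$ on a two-dimensional torus, and $\epsilon^{-7/4}$ on higher-dimensional tori and exponential graphs. We also extend the matching bounds to heterogeneous data.

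## 1 Introduction

In decentralized optimization, nodes compute stochastic gradients in parallel and exchange messages with their neighbors. For a nonconvex objective, the usual goal is an approximate local minimum. PEDESTAL (Anonymous [2023]) has a stated guarantee of $\tilde O(\epsilon^{-9/4})$ rounds with batchsize $\epsilon^{-3/4}$. Its constant-batch version, PEDESTAL-S, takes $\tilde O(\epsilon^{-3})$ rounds and has a weaker curvature guarantee. That paper favors small batches, avoids network-wide aggregation, and runs experiments on rings, tori and exponential graphs.

A large network can imitate a large batch by pooling samples from nearby nodes, but pooling takes time. This leads to the following questions.

*How far can these round counts be reduced on a given network? On which networks is a constant batchsize as fast as a large one?*

There are two obstacles.

(1) A standard lower bound releases information through rare, large responses, which smooth samples rule out. In our instance every response carries a little information. We must show that many nodes cannot combine these small amounts quickly.

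(2) An optimal algorithm must use cheap, inaccurate curvature estimates often and expensive, accurate ones rarely. It must keep acceleration across logarithmically many accuracy levels.

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{v=1}^n f_v(x),\qquad f_v(x)=\mathbb E_{\xi\sim\mathcal D_v}F_v(x,\xi).$$

A point is $(\epsilon,\epsilon_H)$-second-order stationary if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon_HI$. The data are *homogeneous* if $F_v$ and $\mathcal D_v$ do not depend on $v$.

Let $V(t)$ be the largest number of nodes in a closed ball of radius $t$. Define

$$\tau(N)=\min\{t\in\mathbb Z_{\ge1}:btV(t)\ge N\},\qquad \Phi(s)=\min\{\epsilon^{-7/4}\sqrt s,\ \epsilon^{-2}s\},$$

$$\mathsf R=\sup_{\epsilon\le s\le1}\Phi(s)\,\tau(s^{-2}).\tag{1}$$

Under the variance and sample smoothness assumptions of Section 4.1, our contributions are as follows.

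- On every connected undirected network, and for $d$ polynomial in $nb/\epsilon$, every randomized algorithm needs $\tilde\Omega(\mathsf R)$ rounds. This holds for homogeneous data and every $\epsilon_H$.
- For homogeneous data on a vertex-transitive network, an algorithm that reuses samples takes $\tilde O(\mathsf R)$ rounds for every $\epsilon_H\ge\sqrt\epsilon$. On sufficiently large tori, a constant batchsize attains the best possible exponent $7/4$ exactly when the torus has dimension at least three.
- On vertex-transitive networks we also determine the additional cost of heterogeneous data, up to logarithms.

## 2 Related Work

Table 1 compares the round counts.

| Name | Batchsize | Ring | 2D torus | Exponential graph |
|---|---|---|---|---|
| Fragile SGD (first order) | $1$ | $\epsilon^{-3}$ | $\epsilon^{-8/3}$ | $\epsilon^{-2}$ |
| PEDESTAL-S ($\epsilon_H\ge\epsilon^{0.2}$) | $O(1)$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
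| PEDESTAL | $\epsilon^{-3/4}$ | $\epsilon^{-9/4}$ | $\epsilon^{-9/4}$ | $\epsilon^{-9/4}$ |
| This paper, lower and upper | $1$ | $\epsilon^{-2}$ | $\epsilon^{-11/6}$ | $\epsilon^{-7/4}$ |
| This paper, lower and upper | $\epsilon^{-3/4}$ | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |

Table 1: Rounds for homogeneous data when $n$ and $d$ are sufficiently large polynomials in $1/\epsilon$, ignoring logarithms. The PEDESTAL rows give the stated rates without network factors. Fragile SGD needs neither smooth samples nor a Lipschitz Hessian.

### 2.1 Decentralized Lower Bounds

The closest work is Tyurin and Richtárik [2024]. They characterize, up to a logarithm, the time needed on a given network to find a first-order stationary point under bounded variance. Their lower bound covers zero-respecting algorithms. Their Fragile SGD collects samples at a pivot node, an idea we reuse. In our notation their rate is $\epsilon^{-2}\tau(\epsilon^{-2})$, which involves one sample size, whereas (1) involves all sample sizes. Patel et al. [2022] study variance reduction with intermittent communication through a server.

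### 2.2 Centralized Lower Bounds

With exact gradients and a Lipschitz Hessian, Zhou [2026] proves an $\Omega(\epsilon^{-7/4})$ query bound using a block chain. Zhang et al. [2026] extend it to randomized algorithms. Like theirs, our instance has permanently visible quadratic blocks and gated forces, and our proof discloses information on a fixed schedule. Flat gates, random rotations and radial compression go back to Carmon et al. [2020].

Chen et al. [2026] prove an $\tilde\Omega(\epsilon^{-3})$ query bound for smooth, reusable samples. It implies our term $\epsilon^{-3}/(nb)$ but does not distinguish topologies. Peng et al. [2026] hide weak signals in dense noise to preserve individual smoothness. Our change of measure uses a truncated likelihood ratio in the manner of Simchowitz et al. [2018]. The new step is to apply it to the causal past of each node, in a way that makes errors add over time instead of multiplying.

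### 2.3 Gradient Sliding and Saddle Escape

Accelerated sliding evaluates two summands at different frequencies (Kovalev et al. [2022]). Nesting such a method loses a factor at every level. We avoid nesting by using fractional differences (Lubich [1986]) and an estimate of the kind known as discrete maximal regularity (Jin et al. [2018]). Our outer loop alternates curvature steps and regularized Newton steps, as in Royer and Wright [2018]. The dyadic gradient estimator appears in Chen et al. [2026] and the work they cite.

## 3 Method

### 3.1 Hard Instance

Fix the following smooth functions, in this order.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[3/4,\infty)$. Put $R_0=2+256\|\Psi'\|_\infty$.
- $\phi$ satisfies $\phi(a)=a$ on $[-R_0,R_0]$ and $0\le\phi'\le1$, and $\phi'$ has compact support.
- $\Lambda$ is nondecreasing and vanishes on $(-\infty,1/4]$. Its slope on $[1/2,3/4]$ is at least a large absolute constant chosen in Section B.1.
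- $\chi$ satisfies $\chi(t)=t$ on $[0,1]$ and $0\le\chi'\le1$, and is constant on $[2,\infty)$.

For $R\ge R_0$, let $\pi(z)=R\chi(\|z\|/R)z/\|z\|$, with $\pi(0)=0$. This map is the identity on the ball of radius $R$, and $\|\pi(z)\|\le2R$.

The variable $x=(x_1,\dots,x_M)$ has $M=P(3K+1)$ *layers* in $\mathbb R^{d_0}$. They form $P$ consecutive *stages*, each consisting of $3K$ work layers followed by one memory layer $y_k$. Let $z$ collect all work layers, and put $w=\pi(z)$. Let $\mathcal E$ be the set of $i$ such that $i-1$ and $i$ are both work layers.

Draw independent Haar orthogonal matrices $O_1,\dots,O_M$, fix a unit vector $e$, and put $u_i=O_ie$. Let $a_k$ be the sum of $K^{-1/2}\langle u_i,w_i\rangle$ over the first $K$ work layers of stage $k$. Let $c_k$ be the same sum over its last $K$ work layers. Define

$$\mu_k=\frac{\langle u_{k(3K+1)},y_k\rangle}{\sqrt{1+\|y_k\|^2}},\qquad \psi_k=\Psi(\mu_k),\qquad \psi_0=1,\quad\psi_{P+1}=0,$$

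$$h=\sum_{k=1}^P\Big\{\psi_{k-1}(1-\psi_k)\big[\phi(a_k)+16\Psi(8c_k)(1+\mu_k)\big]+16\psi_{k+1}\mu_k+\Lambda(\mu_k)\Big\},$$

$$\bar f(x)=\tfrac12\|x\|^2+9K^2\sum_{i\in\mathcal E}\|O_i^\top w_i-O_{i-1}^\top w_{i-1}\|^2-h.\tag{2}$$

A sample $\xi$ consists of independent $d_0\times d_0$ matrices $\Gamma_{i,\xi}$ with independent $N(0,1/d_0)$ entries. Put $\bar\Gamma=\Gamma\,\mathbf 1\{\|\Gamma\|\le3\}$. For scales $r,\nu>0$, the sample loss is defined by

$$F(rx,\xi)=10\epsilon r\,\bar f(x)-\nu r^2\sum_{i\in\mathcal E}\langle w_i,\bar\Gamma_{i,\xi}w_{i-1}\rangle.\tag{3}$$

The noise is symmetric, so $f(rx)=10\epsilon r\bar f(x)$.

### 3.2 Algorithm

A root node $o$ holds the iterate. Define $\tau_o$ and $\mathsf R_o$ as in (1), using balls centered at $o$. In a *poll of size $N$*, the root sends one or two points to its ball of radius $\tau_o(N)$. It receives the average gradient of $N$ samples at each point, summed along a shortest-path tree. This takes $O(\tau_o(N))$ rounds.

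Choose $J$ so that $\gamma=4^{-J}\in(\sqrt\epsilon/128,\sqrt\epsilon/32]$.

**Algorithm 1.** Start at $x_0=0$. For $k=0,1,\dots,\gamma^{-3}$:

1. If $k=0$, estimate $g_0\approx\nabla f(0)$. Otherwise let $2^j$ be the largest power of two dividing $k$. Form $g_k$ by adding a fresh estimate of $\nabla f(x_k)-\nabla f(x_{k-2^j})$ to $g_{k-2^j}$.
2. For $0\le j\le J$, draw a fresh batch of size $\lceil C16^j\log(d/\epsilon)\rceil$. Let $H_j$ be its average Hessian at $x_k$, and put $H=H_J$. Products with $H_j$ are computed by polling this batch for finite differences.
3. For $\lambda=1,\frac12,\dots,32\gamma$, run inverse iteration on $H+2\lambda I$ from a random unit vector, obtaining a unit vector $u$. If the computed value of $u^\top Hu$ is at most $-\lambda/4$, set $x_{k+1}=x_k\pm\gamma u$ with $\langle g_k,\pm u\rangle\le0$, and go to the next $k$.
4. Solve $(H+32\gamma I)p\approx-g_k$. If $\|p\|<\gamma$, return $x_k+p$. Otherwise set $x_{k+1}=x_k+\gamma p/\|p\|$.

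Every system has the form $Ax=g$ with $A=\sum_{j=0}^JD_j$. Here $D_0$ is $H_0$ plus the shift, and $D_j=H_j-H_{j-1}$ for $j\ge1$.

**Algorithm 2 (linear solver).** Put $\alpha=2-1/J$ and $\kappa=1/(120J^2)$. Set $x_k=0$ for $k\le0$. For $k=1,\dots,T$, define $x_k$ by

$$\sum_{l\ge0}(-1)^l\binom\alpha l x_{k-l}=\kappa\Big(g-\sum_{j=0}^JD_j\hat x_k^{(j)}\Big),\qquad \hat x_k^{(j)}=x_a+\frac{k-a}{2^j}(x_a-x_{a-2^j}),\tag{4}$$

where $a$ is the largest multiple of $2^j$ less than $k$. Return the average of $x_1,\dots,x_T$.

By linearity, (4) needs a new product with $D_j$ only once every $2^j$ steps. Its unit of time is a solver step, and each product costs at most two polls.

### 3.3 Discussion

#### 3.3.1 Origin of the Rate

A curvature signal of strength $s$ takes about $s^{-2}$ samples to read, and hence $\tau(s^{-2})$ rounds. The hard instance forces about $\Phi(s)$ such readings in sequence. The algorithm makes about $\Phi(s)$ of them for every $s$ simultaneously.

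On a large $k$-dimensional torus with $b=1$, the cost at a level $s\ge\sqrt\epsilon$ is proportional to $s^{1/2-2/(k+1)}$. This exponent changes sign at $k=3$.

#### 3.3.2 Work Layers and Memory Layers

The noise in (3) grows with $\|w\|$, so bounded variance requires a bounded work space. At a stationary point only one stage is driven, and the work layers of finished stages return to zero. The noiseless memory layers record the progress.

## 4 Complexity Analysis

### 4.1 Assumptions

We normalize the problem constants to one. Other fixed positive values only change constant factors.

**Assumption 1.** *(Gap)* $f(0)-\inf f\le1$.

**Assumption 2.** *(Variance)* For all $v$ and $x$, $\mathbb E\nabla F_v(x,\xi)=\nabla f_v(x)$ and $\mathbb E\|\nabla F_v(x,\xi)-\nabla f_v(x)\|^2\le1$.

**Assumption 3.** *(Sample smoothness)* Every $F_v(\cdot,\xi)$ has a $1$-Lipschitz gradient and a $1$-Lipschitz Hessian.

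**Assumption 4.** *(Rounds)* The network is connected, undirected and known. In each round every node chooses up to $b$ pairs $(x,\xi)$, where $\xi$ labels one of its own independent samples, new or previously used. It receives $F_v(x,\xi)$ and $\nabla F_v(x,\xi)$ for each pair, and then sends arbitrary messages to its neighbors. Exact arithmetic and shared randomness are free. A node fixed in advance produces the output.

### 4.2 Main Theorems

Below, $c$ and $C$ denote positive absolute constants, and $\epsilon\le c$. Tildes hide powers of $\log(nbd/\epsilon)$.

**Theorem 1.** *For every network, $b$ and $\epsilon$, there is $d\le(nb/\epsilon)^C$ with the following property. Under Assumptions 1 to 4, suppose a randomized algorithm returns a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$ on every homogeneous instance in dimension $d$. Then it needs at least*

$$c\,\mathsf R/\log^6(nb/\epsilon)$$

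*rounds in the worst case.*

**Theorem 2.** *Under Assumptions 1 to 4 with homogeneous data, Algorithm 1 returns an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with probability at least $2/3$. For any root $o$, it uses $\tilde O(\mathsf R_o)$ rounds and $\tilde O(\epsilon^{-3})$ oracle calls over the whole network.*

The bounds match whenever one node has a largest ball at every radius. This includes every vertex-transitive network. Heterogeneous data are treated in Theorem 3 in Appendix C.

## 5 Examples

We evaluate (1) on the topologies used in the PEDESTAL experiments. They are vertex-transitive, so these rates are optimal up to logarithms for homogeneous data, large polynomial $d$, and $\epsilon_H\ge\sqrt\epsilon$.

### 5.1 Rings and Tori

On a torus of fixed dimension $k$ with equal sides, $V(t)\asymp\min\{t^k,n\}$. Hence

$$\tau(N)\asymp1+(N/b)^{1/(k+1)}+N/(nb).$$

We maximize the three resulting terms of (1) separately. The first is largest at $s=1$ and the third at $s=\epsilon$. The second is largest at $s=\sqrt\epsilon$ if $k\le3$, and at $s=1$ otherwise. Therefore

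$$\mathsf R\asymp\frac{\epsilon^{-3}}{nb}+\epsilon^{-7/4}+\begin{cases}b^{-1/2}\epsilon^{-2},&k=1,\\ b^{-1/3}\epsilon^{-11/6},&k=2,\\0,&k\ge3.\end{cases}$$

With enough nodes, the batchsize needed for $\epsilon^{-7/4}$ rounds is $\epsilon^{-1/2}$ on a ring, $\epsilon^{-1/4}$ on a two-dimensional torus, and constant from dimension three on. With $b=1$, linear speedup ends at $n\asymp\epsilon^{-1}$, $\epsilon^{-7/6}$ and $\epsilon^{-5/4}$, respectively.

### 5.2 Exponential Graphs

The diameter is $O(\log n)$, so $\tau(N)=\tilde\Theta(1+N/(nb))$. Thus $\mathsf R=\tilde\Theta(\epsilon^{-3}/(nb)+\epsilon^{-7/4})$.

## 6 Conclusion

For smooth, reusable samples in high dimension, we determined the round complexity of finding $(\epsilon,\sqrt\epsilon)$-second-order stationary points on vertex-transitive networks, up to logarithms. The stated exponents of PEDESTAL in Table 1 are optimal for fixed $n$. On growing networks with homogeneous data they can be improved to those of Section 5 and no further.

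Our algorithm serves to show that the lower bound is attained. It uses a root and many evaluations per sample, and we have not tested it numerically. We leave open whether a gossip method can attain the same rates, and what happens for $\epsilon_H\ll\sqrt\epsilon$.

## A Proof of Theorems 1 and 2

### A.1 Notation

We write $P_S$ for the orthogonal projection onto $S$. Since ball volumes are nondecreasing, both $\tau$ and $\tau_o$ satisfy

$$\tau(aN)\le\lceil a\rceil\tau(N)\qquad(a\ge1).\tag{5}$$

The lower bound uses a *matrix game*, played under the communication rules of Assumption 4. Fix deterministic gains $\theta_{i,v}\ge0$. A sample $\xi$ of node $v$ carries the matrices

$$B_{i,\xi}=\theta_{i,v}O_iO_{i-1}^\top+\Gamma_{i,\xi},\qquad2\le i\le M.$$

A call $(x,\xi)$ returns $B_{i,\xi}x_{i-1}$ and $B_{i,\xi}^\top x_i$ for all $i$. By padding, each node makes exactly $b$ calls per round.

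The game consists of $W$ *windows* of $t$ rounds. Each window has a deterministic *front* $p\ge1$, and all nodes are told $O_1,\dots,O_p$ when it starts.

Within a window, let $\mathcal A$ be the set of all calls. The *cone* $\mathcal C_v$ consists of the calls made by a node $u$ in round $l$ of the window with $l+\operatorname{dist}(u,v)\le t$. It contains all calls of $v$ in that window.

For $\mathcal P=\mathcal A$ or $\mathcal P=\mathcal C_v$, let $\mathcal P^-$ omit the last round. By the triangle inequality, a deterministic strategy's queries in $\mathcal P$ are determined by the information available before the window and the answers in $\mathcal P^-$. Writing $v(q)$ for the node making call $q$, put

$$\Sigma_i(\mathcal P)=\sum_{q\in\mathcal P^-}\theta_{i,v(q)}^2.$$

### A.2 Outline

We first show that a stationary point must finish the last stage. The proof is in Section B.1.

**Lemma 1.** *(Stationary points) If $\|\nabla\bar f(x)\|\le1/10$, then $\mu_P>3/4$.*

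Next we fix the parameters. Put

$$Z=\lceil nb/\epsilon\rceil^6,\qquad j_0=\lceil4\log_2Z\rceil,\qquad m=2j_0+1,\qquad d_0=Z^{12}.$$

For $s\in(0,1]$, a small constant $c_1$, and then a large constant $C_1$, let

$$r=C_1\max\Big\{\sqrt\epsilon,\frac{m^2\epsilon}s\Big\},\qquad K=\Big\lfloor\sqrt{\frac{sr}{C_1\epsilon}}\Big\rfloor,\qquad P=\Big\lfloor\frac1{C_1\epsilon r}\Big\rfloor,$$

$$\varrho=\max\{1,R_0r\},\qquad R=\varrho/r,\qquad\nu=c_1/\varrho,\qquad\gamma_0=10\epsilon/r.$$

Then $K\ge m$, $M\le\epsilon^{-2}$ and $64R\le Z$. If $P\ge1$, then

$$W:=P\lfloor K/m\rfloor\ge\frac{c\sqrt s}{m\epsilon^{3/2}\sqrt r}\ge\frac{c'\,\Phi(s)}{m^2}.\tag{6}$$

**Lemma 2.** *(Admissibility) If $P\ge1$, the loss (3) satisfies Assumptions 1 to 3 for every choice of the $O_i$.*

The main step says that the entire network advances by only $m$ layers per window.

**Lemma 3.** *(Speed limit) Suppose that $nbtW$, $M$ and all gains are at most $Z$. Suppose that successive fronts increase by at least $m$, that every front is at most $M-m$, and that*

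$$\min\{\Sigma_i(\mathcal C_v),\Sigma_{i+1}(\mathcal C_v)\}\le2^{-10}\quad\text{for all }v\text{ and }2\le i<M.\tag{7}$$

*Then, for any deterministic strategy, with probability at least $0.99$ every query $x$ satisfies*

$$|\langle u_i,x_i\rangle|\le\|x_i\|/Z\qquad\text{for all }i\ge p+m,\tag{8}$$

*where $p$ is the front of its window.*

*Proof of Theorem 1.* Fix $s\in[\epsilon,1]$ attaining at least half of the supremum in (1). The two objectives $\frac12\|x\|^2\pm x_1$ show that one round is necessary. If $R_0C_1m^2\epsilon>1$, then $\mathsf R\le2\epsilon^{-3}=O(m^6)$ and we are done.

Otherwise replace $s$ by $\max\{s,R_0C_1m^2\epsilon\}$. By (5), this reduces $\Phi(s)\tau(s^{-2})$ by a factor of at most $O(m^4)$. Now $\varrho=1$ and $P\ge1$.

Expand the squares in (2), and ignore the truncation of $\Gamma$ for the moment. Apart from $h$, the only unknown part of (3) is

$$-\nu r^2\sum_{i\in\mathcal E}\langle w_i,B_{i,\xi}w_{i-1}\rangle,\qquad \theta_{i,v}=\theta:=\frac{18\gamma_0K^2}\nu\le\frac{s\varrho}{32}.\tag{9}$$

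Since $w$ is a known multiple of $z$, one call in the matrix game gives the value and gradient of this term.

Take $t=\tau(s^{-2})\le2\epsilon^{-2}$. If $t=1$, then $\mathcal C_v^-$ is empty. Otherwise $|\mathcal C_v^-|\le b(t-1)V(t-1)<s^{-2}$. Hence (7) holds. Assign $\lfloor K/m\rfloor$ windows to stage $k$, with fronts

$$(k-1)(3K+1)+K+lm,\qquad0\le l<\lfloor K/m\rfloor.$$

Define $h^{(k)}$ by replacing $\psi_j$, $\Lambda(\mu_j)$ and $\Psi(8c_j)$ in $h$ by zero for every $j\ge k$. It involves only vectors $u_i$ disclosed by the first of these fronts. Fix the algorithm's random seed. We can then simulate the algorithm in the matrix game, using $h^{(k)}$ in place of $h$ during stage $k$.

On the event (8), every query during stage $k$ has $|\mu_j|\le1/Z$ and $|c_j|\le\|w\|/Z\le1/32$ for all $j\ge k$. Thus $h=h^{(k)}$ in a neighborhood of the query. The game involves at most $Z^2$ Gaussian matrices, so by Lemma 8 none is truncated with probability at least $0.99$. On both events, induction over the rounds shows that the simulated and real runs coincide.

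An output produced after fewer than $Wt$ rounds can be treated as a query of the game. With probability at least $0.98$ it has $\mu_P\le1/Z$, and Lemma 1 gives $\|\nabla f\|>\epsilon$. Averaging over the seed gives a fixed choice of the $O_i$ on which the algorithm fails with at least this probability. Therefore $Wt$ rounds are necessary. Equation (6) and $d=Md_0\le Z^{13}$ finish the proof. □

For the upper bound we need the following two lemmas.

**Lemma 4.** *(Solver) Let $J\ge2$. Let $A=\sum_{j=0}^JD_j$ be symmetric, with $A\succeq4^{-J}I$ and $\|D_j\|\le5\cdot4^{-j}$. For some $T=O(J^32^J)$ depending only on $J$, Algorithm 2 returns $\bar x$ with $\|g-A\bar x\|\le\|g\|/2$.*

Restarting on the residual gives relative residual $\eta$ with $O(J^32^{J-j}\log(1/\eta))$ products with each $D_j$.

A finite difference of step length $\iota$ computes $H_ju$ with error at most $\iota\|u\|/2$. The restarted solver is a fixed finite linear recursion in these products. Its output therefore changes by at most $C'\iota\|g\|$ for $\iota\le1$, where $C'$ depends only on $J$ and the number of restarts. With one extra restart and a small enough $\iota$, the same guarantee holds using gradients alone.

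**Lemma 5.** *(Descent) Suppose that*

$$\|g_k-\nabla f(x_k)\|\le\gamma^2,\qquad\|H_j-\nabla^2f(x_k)\|\le4^{-j}\quad(0\le j\le J).\tag{10}$$

*Steps 3 and 4 can be run with $\tilde O(2^{J-j})$ products with each $H_j$ so that the following holds with probability at least $1-\gamma^4$. Either they return an $(\epsilon,\sqrt\epsilon)$-second-order stationary point, or $f(x_{k+1})\le f(x_k)-\gamma^3$.*

*Proof of Theorem 2.* By matrix Hoeffding (Lemma 8), the Hessian bounds in (10) hold in all iterations with probability at least $0.99$.

Each $g_k$ is a sum of at most $6J+1$ estimates, so accuracy $\gamma^2/(6J+1)$ for each suffices. All moves have length $\gamma$. A one-sample estimate of $\nabla f(x_k)-\nabla f(x_{k-2^j})$ therefore has standard deviation at most $\min\{2^j\gamma,2\}$. Put $s=\max\{\gamma2^{-j},\gamma^2\}$, and use $s=\gamma^2$ for $g_0$. By Chebyshev's inequality, a poll of size $O(J^2s^{-2})$ has at most one third of the allowed error with probability $3/4$.

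Repeat this poll $O(\log(1/\epsilon))$ times. Select an estimate that is within two thirds of the allowed error of a majority of the estimates. By Hoeffding's inequality and a union bound, all selected estimates are accurate with probability at least $0.99$.

Lemma 5 and Assumption 1 now show that the algorithm returns a correct point with probability at least $2/3$.

It remains to count polls. At Hessian level $s=4^{-j}\ge\gamma$ there are $\tilde O(\gamma^{-3}2^{J-j})=\tilde O(\gamma^{-7/2}\sqrt s)$ of them. At gradient level $j$ there are $\tilde O(\gamma^{-3}2^{-j})=\tilde O(\gamma^{-4}s)$, and here $s\le\gamma$.

Thus each of the $O(J)$ levels uses $\tilde O(\Phi(s))$ polls of size $\tilde O(s^{-2})$, for some $s\in[\epsilon/2^{14},1]$. By (5) they take $\tilde O(\mathsf R_o)$ rounds. Since $\Phi(s)s^{-2}=O(\epsilon^{-3})$, they make $\tilde O(\epsilon^{-3})$ calls. □

## B Proof of Lemmas

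### B.1 Proof of Lemma 1

*Proof.* Put $G_k=\partial h/\partial\mu_k$. We first show that

$$G_k\ge16\quad\Longrightarrow\quad\mu_k>3/4.\tag{11}$$

Drop the index, let $u$ be the hidden vector of this memory layer, and put $\ell=\sqrt{1+\|y\|^2}$. The gradient of $\bar f$ in this layer is

$$(1+G\mu/\ell^2)\,y-Gu/\ell,$$

and it has norm at most $0.1$.

If $\mu\le0$, its inner product with $y$ equals $\|y\|^2-G\mu/\ell^2\ge\|y\|^2$, so $\|y\|\le0.1$. If $0<\mu\le3/4$, the component $y^\perp$ orthogonal to $u$ has norm at most $0.1$. Since $\ell^2(1-\mu^2)=1+\|y^\perp\|^2$, we have $\ell\le2$ in both cases. Taking the inner product with $u$ gives

$$G/8\le G(1-\mu^2)/\ell\le\mu\ell+0.1\le1.6.$$

This proves (11).

The terms of $G_k$ containing $\Psi'(\mu_k)$ are bounded by a constant independent of $\Lambda$. The remaining terms are

$$16\psi_{k-1}(1-\psi_k)\Psi(8c_k)+16\psi_{k+1}+\Lambda'(\mu_k).\tag{12}$$

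Choose the slope of $\Lambda$ so that $G_k\ge16$ whenever $\mu_k\in[1/2,3/4]$. By (11), no $\mu_k$ lies in this interval. Hence every $\psi_k$ is $0$ or $1$, and $G_k$ equals (12). In particular, $\psi_{k+1}=1$ implies $\psi_k=1$.

Suppose $\psi_P=0$. Then exactly one $k$ has $\psi_{k-1}(1-\psi_k)\ne0$, and

$$\nabla_wh=\phi'(a_k)\nabla_wa_k+\beta\nabla_wc_k,\qquad0\le\beta\le R_0-2.$$

The vector $D\pi(z)z$ is a nonnegative multiple of $w$ and has norm at most $\|z\|$. The quadratic form in $w$ in (2) is positive semidefinite. Therefore

$$0.1\|z\|\ge\langle z,\nabla_z\bar f\rangle\ge\|z\|^2-(R_0-1)\|z\|.$$

So $\|z\|<R_0$, the map $\pi$ is the identity near $z$, and $\phi'(a_k)=1$.

Let $\mathbf z\in\mathbb R^{3K}$ list the coordinates $\langle u_i,z_i\rangle$ of stage $k$. Let $\mathbf a$ and $\mathbf c$ be the unit-norm indicator vectors of its first and last thirds. With $\mathcal L$ the path Laplacian,

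$$\|(I+18K^2\mathcal L)\mathbf z-\mathbf a-\beta\mathbf c\|\le0.1.$$

The smallest nonzero eigenvalue of $\mathcal L$ is $4\sin^2(\pi/(6K))\ge4/(9K^2)$. Thus $(I+18K^2\mathcal L)^{-1}$ is a positive definite contraction within distance $1/9$ of the projection onto constant vectors. Since $\beta\ge0$,

$$c_k=\mathbf c^\top\mathbf z\ge\tfrac13-\tfrac19-\tfrac1{10}>\tfrac3{32}.$$

Hence $\Psi(8c_k)=1$. Now (11) and (12) give $\psi_k=1$, a contradiction. □

### B.2 Proof of Lemma 2

*Proof.* The parameters satisfy

$$\gamma_0K^2\le10s/C_1,\qquad \max\{\gamma_0/r,\ \gamma_0r^2P,\ \gamma_0r\sqrt P\}\le10/C_1.\tag{13}$$

For $j=1,2,3$ we have $\|D^j\pi\|\le CR^{1-j}$, independently of the dimension. If $q$ is a quadratic form with Hessian norm at most $a$, the chain rule gives

$$\big\|D^j\big[r^2q(\pi(\cdot/r))\big]\big\|\le Ca\varrho^{2-j}.\tag{14}$$

For the noise, $a\le6\nu$. Its first three derivatives are therefore at most $1/2$ when $c_1$ is small, which gives Assumption 2.

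For the sum of squares in (2), $a\le72\gamma_0K^2$ after scaling. The term $\frac12\|x\|^2$ contributes the Hessian $\gamma_0I$.

As a function of $(w,y)$, each summand of $h$ has bounded derivatives of orders zero to three and involves at most three consecutive stages. Split the summands by their index modulo three, so that those in each group have disjoint variables. This gives

$$|h|\le CP,\qquad\|Dh\|\le C\sqrt P,\qquad\|D^2h\|+\|D^3h\|\le C.$$

After composition with $\pi$ and scaling, the second and third derivatives are at most $C\gamma_0(1+\sqrt P/R)$ and $C(\gamma_0/r)(1+\sqrt P/R^2)$.

By (13) and $1/R\le r$, all these contributions to the second and third derivatives are $O(1/C_1)$. The gap is at most $C\gamma_0r^2P=O(1/C_1)$. Taking $C_1$ large finishes the proof. □

### B.3 Proof of Lemma 3

*Proof.* **Conditioning.** Fix a window with front $p$, and let

$$S=\operatorname{span}\{O_j^\top x_j:\ j\ge p,\ x\text{ queried before this window}\}.$$

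Expose $O_1,\dots,O_p$ and replay the earlier calls in order. For each call $(x,\xi)$, expose:

- the vectors $O_j^\top x_j$ for $j\ge p$, and their images under every $O_i$;
- all products $\Gamma_{i,\xi}x_{i-1}$ and $\Gamma_{i,\xi}^\top x_i$.

These determine the answer to the call, so the replay is an adaptive sequence of matrix-vector products. Let $\mathcal F$ be the information exposed. By Lemma 6, the matrices are independent given $\mathcal F$. Each $O_i$ with $i>p$ is Haar subject to its restriction to $S$, and each $\Gamma_{i,\xi}$ is Gaussian subject to its exposed products.

Assume $\|P_Se\|<1$, and let $\hat e$ be the unit vector along $P_{S^\perp}e$. For $i\ge p$ define

$$S_i(\mathcal P)=S+\operatorname{span}\{O_j^\top x_j:\ j\ge i,\ x\text{ queried in }\mathcal P\},\qquad\operatorname{ov}_i(\mathcal P)=\|P_{S_i(\mathcal P)}\hat e\|^2.$$

These spaces have dimension at most $Z^2$, and $\operatorname{ov}_i$ is nonincreasing in $i$.

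**One link.** Let $\mathcal P$ be a cone or $\mathcal A$, and let $i>p$. Suppose $\alpha,\beta\ge Z^{-8}/4$ and $\alpha\ge256\beta\,\Sigma_i(\mathcal P)$. We claim that

$$\Pr\Big[\operatorname{ov}_i(\mathcal P)>\alpha,\ \max_v\operatorname{ov}_{i-1}(\mathcal C_v)\le\beta\ \Big|\ \mathcal F\Big]\le3e^{-Z^4/64}.\tag{15}$$

Draw an independent uniform unit vector $e'\in S^\perp$. Put $\omega=(\hat e-e')/\|\hat e-e'\|$ and $Q=I-2\omega\omega^\top$. This reflection fixes $S$ pointwise and exchanges $\hat e$ and $e'$. Set $O_j'=O_jQ$ for $j\ge i$, and $O_j'=O_j$ otherwise. Given $\mathcal F$, the pairs $(O,e')$ and $(O',e')$ have the same law.

Replacing $O$ by $O'$ changes the means of the matrices $B_{j,\xi}$ only for $j=i$. For a sample of node $v$, the change is

$$\Delta_\xi=-2\theta_{i,v}\,O_i\omega\omega^\top O_{i-1}^\top.$$

Because $\omega\perp S$ and $i-1\ge p$, it vanishes on all products taken before the window.

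Let $X_\xi$ and $Y_\xi$ be the spans of layers $i-1$ and $i$ of the queries to $\xi$, made before the window or in $\mathcal P^-$. The observed part of $\Delta_\xi$ is $\Delta_\xi-P_{Y_\xi^\perp}\Delta_\xi P_{X_\xi^\perp}$. Only $v$ can query $\xi$, so both $O_{i-1}^\top X_\xi$ and $O_i^\top Y_\xi$ lie in $S_{i-1}(\mathcal C_v)$. The squared Frobenius norm of the observed part is therefore at most

$$\|P_{Y_\xi}\Delta_\xi\|_F^2+\|\Delta_\xi P_{X_\xi}\|_F^2\le8\theta_{i,v}^2\|P_{S_{i-1}(\mathcal C_v)}\omega\|^2.\tag{16}$$

It is zero if $\xi$ is not queried in $\mathcal P^-$. Let $\mathcal I$ be $d_0$ times the sum, over samples, of the squared norms of the observed parts.

By Lemma 8, outside an event of probability $2e^{-Z^4/64}$ we have $\|\hat e-e'\|\ge1$ and $\|P_{S_{i-1}(\mathcal A)}e'\|^2\le\beta$. On the event in (15), the last squared norm in (16) is then at most $4\beta$. Hence

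$$\mathcal I\le32d_0\beta\,\Sigma_i(\mathcal P)\le d_0\alpha/8.$$

Now fix $(O,e')$. Let $E$ be the set of transcripts of $\mathcal P^-$ for which $\operatorname{ov}_i(\mathcal P)>\alpha$ and $\mathcal I\le d_0\alpha/8$, both computed using $O$. Lemma 7 gives

$$\Pr\nolimits_O(E)\le\big(e^{d_0\alpha/8}\Pr\nolimits_{O'}(E)\big)^{1/2}.$$

For a fixed transcript, the space $S_i(\mathcal P)$ computed using $O'$ is the image under $Q$ of the one computed using $O$. On $E$, the squared projection of $e'$ onto the former space thus exceeds $\alpha$.

In the run with $O'$, the vector $e'$ is independent of the instance and the transcript. By Lemma 8, the average of $\Pr_{O'}(E)$ over $(O,e')$ is at most $e^{-d_0\alpha/4}$. Jensen's inequality bounds the average of $\Pr_O(E)$ by $e^{-d_0\alpha/16}\le e^{-Z^4/64}$. This proves (15).

**One window.** Outside the exceptional events of (15), we have

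$$\max_v\operatorname{ov}_{p+2j}(\mathcal C_v)\le4^{-j},\qquad0\le j\le j_0.$$

The case $j=0$ is trivial. For the induction step, use (7) to choose, for each $v$, an index $i\in\{p+2j+1,p+2j+2\}$ with $\Sigma_i(\mathcal C_v)\le2^{-10}$. Apply (15) with $\beta=4^{-j}$ and $\alpha=\beta/4$, and use monotonicity in $i$.

Apply (15) once more with $\mathcal P=\mathcal A$, $i=p+m$, $\beta=Z^{-8}$ and $\alpha=256Z^{-5}$. This is allowed because $\Sigma_i(\mathcal A)\le Z^3$. Since $S\subseteq S_{p+m}(\mathcal A)$, we obtain

$$\|P_{S_{p+m}(\mathcal A)}e\|^2\le\|P_Se\|^2+256Z^{-5}.\tag{17}$$

**All windows.** In the first window $S=\{0\}$. The space $S$ of each later window is contained in the space $S_{p+m}(\mathcal A)$ of the previous one. There are at most $Z$ windows, so by induction the left side of (17) is always at most $256Z^{-4}\le Z^{-2}$. This also justifies the assumption $\|P_Se\|<1$.

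Since $\langle u_i,x_i\rangle=\langle e,O_i^\top x_i\rangle$, we obtain (8). We used (15) at most $Z^3$ times, so the total failure probability is below $0.01$. □

### B.4 Proof of Lemma 4

*Proof.* Let $\|\cdot\|_T$ be the $\ell^2$ norm of a sequence over the indices $1,\dots,T$. Let $\partial^a$ multiply its generating function by $(1-z)^a$. By Parseval's identity and causality, an analytic multiplier of norm at most $C$ on the unit disk increases $\|\cdot\|_T$ by a factor of at most $C$.

In (4), the error $x_k-\hat x_k^{(j)}$ is $k-a$ times the difference between the averages of $\partial x$ over $(a,k]$ and over $(a-2^j,a]$. Therefore

$$\|x_k-\hat x_k^{(j)}\|\le2^j\sum_{k-2^{j+1}<l\le k}\|(\partial^2x)_l\|,\qquad\|x-\hat x^{(j)}\|_T\le2\cdot4^j\|\partial^2x\|_T.$$

Put $E_k=\sum_jD_j(x_k-\hat x_k^{(j)})$ and $y=\partial^\alpha x/\kappa$. Since $|1-z|^{2-\alpha}\le2$ on the disk,

$$\|E\|_T\le20(J+1)\kappa\|y\|_T\le\|y\|_T/(4J).\tag{18}$$

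Equation (4) reads $y_k=g-Ax_k+E_k$. With $\omega=(1-z)^\alpha$, the generating functions satisfy

$$y(z)=\omega(\omega I+\kappa A)^{-1}\Big(\frac{zg}{1-z}+E(z)\Big).\tag{19}$$

On the disk, $|\arg\omega|\le\pi-\pi/(2J)$. For $a>0$, projecting onto the bisector of $\omega$ and $a$ gives

$$|\omega+a|\ge\sin\!\big(\tfrac\pi{4J}\big)(|\omega|+a)\ge\frac{|\omega|+a}{2J}.$$

The multiplier in (19) thus has norm at most $2J|\omega|/(|\omega|+\kappa4^{-J})\le2J$.

Put $s_0=(\kappa4^{-J})^{1/\alpha}$. On the unit circle, the term of (19) containing $g$ has norm at most $2J\|g\|/\max\{|1-z|,s_0\}$. Since $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$, its $\ell^2$ norm is at most $2J\|g\|/\sqrt{s_0}$. With (18), this gives

$$\|y\|_T\le2J\|g\|/\sqrt{s_0}+\|y\|_T/2.$$

Hence $\|y-E\|_T\le5J\|g\|/\sqrt{s_0}$. The residual $g-A\bar x$ is the average of $y_k-E_k$, so its norm is at most $5J\|g\|/\sqrt{Ts_0}$.

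Take $T=\lceil100J^2/s_0\rceil$. Since $1/\alpha\le\frac12+\frac1{2J}$, we have $1/s_0=O(J2^J)$. □

### B.5 Proof of Lemma 5

*Proof.* By (10), the matrices $D_j$ meet the norm bounds of Lemma 4. Use $l=\lceil C\log(d/\epsilon)\rceil$ inverse iterations, and solve every system to relative residual $\eta=\gamma^{l+2}/l$. Evaluate Rayleigh quotients to accuracy $\lambda/20$. This gives the stated product counts.

Step 3 maintains the invariant $H\succeq-\lambda I$, which holds for $\lambda=1$. Suppose $H$ has an eigenvalue below $-\lambda/2$. Each exact inverse iteration shrinks the components with eigenvalues above $-\lambda/3$ by a factor of at most $0.9$, relative to a bottom eigenvector.

A uniform start has overlap at most $\delta/\sqrt d$ with that eigenvector with probability $O(\delta)$. So, for large $C$, the exact iterate has Rayleigh quotient at most $-0.32\lambda$, except with probability $\gamma^4/(2J)$.

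The matrix $\lambda(H+2\lambda I)^{-1}$ has eigenvalues in $[\gamma,1]$. After $l$ inexact applications, the error is at most $(1+\eta)^l-1\le2\gamma^{l+2}$, while the exact vector has norm at least $\gamma^l$. The Rayleigh quotient changes by at most $8\gamma^2\le\lambda/100$, so the test accepts. Thus a rejection gives the invariant for $\lambda/2$. There are at most $2J$ tests.

If a test accepts, then $u^\top\nabla^2f(x_k)u\le-\lambda/5+\gamma\le-5\gamma$. Taylor's inequality gives

$$f(x_{k+1})-f(x_k)\le\gamma^3-\tfrac52\gamma^3+\tfrac16\gamma^3\le-\gamma^3.$$

If every test rejects, then $H\succeq-16\gamma I$, and $A=H+32\gamma I$ satisfies $16\gamma I\preceq A\preceq2I$. The residual bound gives $\|g_k\|\le4\|p\|$, and hence $\|Ap+g_k\|\le\gamma\|p\|$.

If $\|p\|\ge\gamma$, the step $\delta=\gamma p/\|p\|$ satisfies $\langle g_k,\delta\rangle\le-\delta^\top(A-\gamma I)\delta$. Also $\nabla^2f(x_k)\preceq A-\gamma I$. Therefore

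$$f(x_{k+1})-f(x_k)\le-\tfrac12\delta^\top(A-\gamma I)\delta+\tfrac76\gamma^3\le-\gamma^3.$$

If $\|p\|<\gamma$, then $\nabla^2f(x_k+p)\succeq-18\gamma I\succeq-\sqrt\epsilon I$. Moreover,

$$\|\nabla f(x_k+p)\|\le\gamma^2+\|g_k+Ap\|+\|(A-\nabla^2f(x_k))p\|+\tfrac12\gamma^2\le36\gamma^2\le\epsilon.\qquad\square$$

## C Additional Theoretical Result

Call an instance *$\zeta$-heterogeneous* if $\|\nabla^2f_v(x)-\nabla^2f(x)\|\le\zeta$ for all $v$ and $x$. The local gradients may differ arbitrarily. Under Assumption 3, the value $\zeta=2$ imposes no restriction.

**Theorem 3.** *Consider a vertex-transitive network with $n\ge2$ nodes and diameter $D$, and let $0\le\zeta\le2$ and $d\ge(nb/\epsilon)^C$. Under Assumptions 1 to 4, the optimal number of rounds for finding an $(\epsilon,\sqrt\epsilon)$-second-order stationary point of a $\zeta$-heterogeneous instance with probability $2/3$ is*

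$$\tilde\Theta\big(\mathsf R+D+D\,\Phi(\zeta)\big).$$

### C.1 Upper Bound

Assign the scale $s=4^{-j}$ to Hessian level $j$, and $s=\gamma2^{-j}$ to gradient level $j$. A local poll has bias at most $\zeta$ for a Hessian and at most $\zeta2^j\gamma$ for a gradient difference. If $s\ge CJ\zeta$, this is a small fraction of the allowed error, and we keep the local poll.

At the other levels, and for $g_0$, take equally many samples from every node. These estimates are unbiased, and each such poll costs $O(D)$ additional rounds. By the counts in the proof of Theorem 2, there are $\tilde O(1+\Phi(\zeta))$ of them. The concentration bounds require only independence, so the rest of that proof applies.

### C.2 Lower Bound

Theorem 1 gives the term $\mathsf R$, after padding with unused coordinates. For the term $D$, give every node the loss $\frac12\|x\|^2$, and add $\pm nx_1$ at one node at distance $D$ from the output node. The sign cannot be learned in fewer than $D$ rounds, and the two solution sets are disjoint.

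For the last term we split the links between two distant sets of nodes, as in Scaman et al. [2017]. Put $\ell=D/(2\log_2n+4)$. We first find two sets of at least $n/8$ nodes each, at distance greater than $\ell$.

Repeatedly choose a remaining node, and consider the remaining nodes within distance $j\ell$ of it in the original graph. For some $0\le j\le\log_2n$, passing from $j$ to $j+1$ at most doubles their number. Call the smaller set a core and the larger set a cluster, and remove the cluster. Distinct cores are more than $\ell$ apart.

Each cluster lies in a ball of radius less than $D/2$. By transitivity, this ball has the same size as two disjoint balls centered at distance $D$, so it has at most $n/2$ nodes. We can therefore split the clusters into two groups with at least $n/4$ nodes each. The unions $U_0$ and $U_1$ of their cores are the required sets.

Assume $\zeta>0$, and use the parameters of Section A.2 with $s=\zeta/2$. If $P=0$, then $\Phi(\zeta)=O(m^2)$ and the term $D$ suffices. Otherwise replace the gains in (9) by

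$$\theta_{i,v}=\theta\,\frac{n\,\mathbf 1\{v\in U_{i\bmod2}\}}{|U_{i\bmod2}|}\le8\theta\le Z.$$

The average $f$ is unchanged. By (13) and (14), the second and third derivatives of $f_v-f$ are $O(s/C_1)$. For large $C_1$ the instance is therefore admissible and $\zeta$-heterogeneous.

Take windows of $t=\lceil\ell/2\rceil\le n$ rounds. No cone meets both $U_0$ and $U_1$, so the minimum in (7) is zero. The simulation in the proof of Theorem 1 shows that $Wt=\tilde\Omega(D\,\Phi(\zeta))$ rounds are necessary. □

## D Auxiliary Lemmas

**Lemma 6.** *Suppose independent Haar and Gaussian matrices, or their transposes, are multiplied by adaptively chosen vectors. Given the results, the matrices remain independent. Each has its original law conditioned on its own observed products.*

*Proof.* Use induction on the number of products. Given the past, the next matrix and vector are fixed. The next result is then a function of one factor of a product measure, so conditioning on it changes only that factor. □

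**Lemma 7.** *Let $X$ be a Gaussian vector with covariance $(I-\Pi_0)/d_0$, where $\Pi_0$ is an orthogonal projection. Suppose its means under $\mathbb P$ and $\mathbb P'$ differ by $\Delta$, with $\Pi_0\Delta=0$. A deterministic rule adaptively reads a bounded number of linear functionals of $X$. Let $\Pi$ project onto the span of these functionals and the range of $\Pi_0$. If $E$ is a set of transcripts on which $d_0\|\Pi\Delta\|^2\le I_0$, then $\mathbb P(E)^2\le e^{I_0}\mathbb P'(E)$.*

*Proof.* Orthonormalize each functional against its predecessors and the range of $\Pi_0$. After centering and scaling, observation $Y_l$ has conditional law $N(0,1)$ under $\mathbb P'$ and $N(\delta_l,1)$ under $\mathbb P$. Here $\delta_l$ is determined by the past, and $\sum_l\delta_l^2=d_0\|\Pi\Delta\|^2$.

The likelihood ratio is $L=\exp\sum_l(\delta_lY_l-\delta_l^2/2)$. Successive conditioning gives $\mathbb E'[L^2e^{-\sum_l\delta_l^2}]=1$. Apply Cauchy–Schwarz to $\mathbb P(E)=\mathbb E'[L\mathbf 1_E]$. □

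**Lemma 8.** *The following standard bounds hold.*

*(a) Let $d_0\ge100$, and let $e'$ be a uniform unit vector in a space of dimension $d'\ge0.99d_0$. For a fixed subspace $L$ of dimension at most $\alpha d_0/100$, we have $\Pr(\|P_Le'\|^2>\alpha)\le e^{-\alpha d_0/4}$.*

*(b) A $d_0\times d_0$ matrix with independent $N(0,1/d_0)$ entries has norm above $3$ with probability at most $e^{-d_0/2}$ (Davidson and Szarek [2001]).*

*(c) The average of $N$ independent symmetric $d\times d$ matrices of norm at most $1$ differs from its mean by more than $s$ with probability at most $2d\,e^{-Ns^2/32}$ (Tropp [2012]).*

Part (a) follows from $\mathbb E\|P_Le'\|\le\sqrt{\dim L/d'}$ and spherical concentration: a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d'-2)t^2/2}$ (Ledoux [2001]).
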